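\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Phase retrieval on almost all graphs]{Dynamical phase retrieval from one vertex on almost all graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
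Let $\Delta_G$ be the combinatorial Laplacian of a graph on $n$ vertices. We prove that, for almost every graph, the moduli
\[
|e^{-\ii t\Delta_G}u_0(z)|,\qquad 0\le t\le T,
\]
recorded at any single vertex $z$, determine every unit vector $u_0$ up to a global phase. No potential is added. This holds for the random graph $G(n,p)$ whenever $n\min(p,1-p)\ge(\log n)^C$, a range that is optimal up to the value of $C$. For fixed $r$, mixed states of rank $r$ are stably determined by any $2r-1$ vertices, and no smaller number suffices.

These results follow from a genericity theorem: with high probability, boundedly many nontrivial Laplacian eigenvalues and coordinates of their normalized eigenvectors never satisfy a prescribed polynomial relation. In particular the spectrum is a $B_2$-set, which answers a question of Jaming and Mayeli, and no eigenvector vanishes at any vertex.
\end{abstract}

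\maketitle

\section{Introduction}

A quantum particle moves freely on a finite graph, and one records the probability of finding it at given vertices as time passes. Whether these probabilities determine the initial state depends on exact coincidences among the eigenvalues and eigenvectors of the Laplacian. A continuously distributed potential destroys such coincidences. We show that the graph alone, which is a discrete object, almost always destroys them too.

\subsection{Background and motivation}

Pauli asked whether the distributions of position and momentum determine a wave function. They do not, and Jaming \cite{Ja} proposed to observe instead the position density along the Schr\"odinger flow. He proved uniqueness for the free equation on the line. Pineau, Ramos and Taylor \cite{PRT} extended this to a large class of potentials, and showed that it fails for the free equation in higher dimensions.

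The problem on finite graphs was introduced by Jaming and Mayeli \cite{JM}. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $\Delta_G+Q$, where $Q$ is a real potential. They prove that observation of all vertices determines every state under three conditions:

\smallskip
\noindent -- Condition $B_2$: the sum $\lambda_i+\lambda_j$ determines $\{i,j\}$;

\noindent -- Condition (I): the matrix $\bigl(\phi_i(z)^2\bigr)_{z,i}$ is invertible;

\noindent -- Condition (S): any two eigenvectors have intersecting supports.
\smallskip

\noindent They verify these conditions for every connected graph and Lebesgue-almost every $Q$. The free case $Q=0$ is left open, for two reasons. Condition (I) fails on every connected graph, and Condition $B_2$ was not known for random graphs \cite[Section 5]{JM}. Even when $B_2$ and (S) are assumed, their general result for $Q=0$ covers only almost every initial state.

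\subsection{Problem setting}

Let $G$ be a simple graph on $V=\{1,\dots,n\}$, and let $\Delta_Gu(i)=\sum_{j\sim i}(u(i)-u(j))$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$, with real orthonormal eigenvectors $\phi_1=n^{-1/2}\one,\phi_2,\dots,\phi_n$. As in \cite{JM}, we write $u_0\sim_{\mathbb T}v_0$ when the two vectors differ by a unimodular factor. We say that $\Delta_G$ \emph{does Schr\"odinger phase retrieval} if the identities
\begin{equation}\label{eq:data}
|e^{-\ii t\Delta_G}u_0(z)|=|e^{-\ii t\Delta_G}v_0(z)|,\qquad 0\le t\le T,
\end{equation}
for all $z\in V$ imply $u_0\sim_{\mathbb T}v_0$.

\begin{problem}\label{prob}
Does $\Delta_G$ satisfy Condition $B_2$, and does it do Schr\"odinger phase retrieval, for almost all graphs? If so, how many vertices have to be observed?
\end{problem}

We take $G\sim G(n,p)$, so edges are present independently with probability $p$. The case $p=1/2$ is the uniform distribution on graphs. Throughout,
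\[
d=n\min(p,1-p),\qquad N=n^{\log n/\log d}.
\]
Thus $N\ge n$, and $N\le n^{1/\alpha}$ if $d\ge n^\alpha$. All probabilistic statements are for sufficiently large $n$.

\subsection{Main results}

Our first theorem solves Problem \ref{prob}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, if $d\ge(\log n)^C$, the following hold with probability at least $1-\exp(-d^c)$.
\begin{enumerate}
\item $\Delta_G$ satisfies Condition $B_2$, and no eigenvector vanishes at any vertex.
\item For all $T>0$ and $u_0,v_0\in\C^V$, if \eqref{eq:data} holds at two distinct vertices, then $u_0\sim_{\mathbb T}v_0$. In particular, $\Delta_G$ does Schr\"odinger phase retrieval.
\item If $u_0$ and $v_0$ have the same norm, it is enough that \eqref{eq:data} holds at one vertex.
\end{enumerate}
\end{theorem}

The reconstruction is stable and extends to mixed states. For a Hermitian matrix $\varrho$, put
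\[
\|\varrho\|_{Z,T}=\max_{z\in Z}\Bigl(\frac1T\int_0^T\bigl|(e^{-\ii t\Delta_G}\varrho\, e^{\ii t\Delta_G})_{zz}\bigr|^2\,dt\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:stable}
For all integers $r,A\ge1$ there is $C$ such that, if $d\ge(\log n)^C$, the following holds with probability at least $1-n^{-A}$. For every set $Z$ of $2r-1$ vertices, every $T\ge N^C$ and every Hermitian $\varrho$ of rank at most $2r$,
\begin{equation}\label{eq:stable}
\|\varrho\|_{\HS}\le N^C\bigl(\|\varrho\|_{Z,T}+|\tr\varrho|\bigr).
\end{equation}
For sets $Z$ of $2r$ vertices, the trace term can be omitted.
\end{theorem}

Taking for $\varrho$ a difference of two density matrices shows that any $2r-1$ vertices distinguish all states of rank at most $r$. By Proposition \ref{prop:lower}, $2r-2$ vertices never do.

Both theorems come from the following result, which plays the role that a generic potential plays in \cite{JM}.

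\begin{theorem}[Genericity of the spectral data]\label{thm:generic}
For all integers $k,m,q\ge1$ there are $c,C>0$ with the following property. Assume $d\ge(\log n)^C$. Let $F$ be a real polynomial of degree at most $q$ in $k(m+1)$ variables, with a coefficient of modulus at least $1$, and let $\varepsilon\ge0$. With probability at least
\[
1-N^C\varepsilon^c-\exp(-d^c),
\]
the spectrum of $\Delta_G$ is simple and
\[
\Bigl|F\Bigl((\lambda_{i_j})_{j\le k},\ (\phi_{i_j}(z_l))_{j\le k,\,l\le m}\Bigr)\Bigr|>\varepsilon
\]
for all distinct $i_1,\dots,i_k\ge2$, all distinct $z_1,\dots,z_m\in V$ and all choices of signs of the eigenvectors.
\end{theorem}

\subsection{Related work and method}

The closest result on Laplacians is due to Christoffersen, Luh, Nguyen and Wang \cite{CLNW}. For fixed $p$, they prove that the spectrum is simple, with polynomial gaps, and that each eigenvector has at most one very small coordinate. They expect that it has none, and Theorem \ref{thm:generic} confirms this.

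Relations among eigenvalues have been studied for Wigner matrices, whose entries are independent. Han \cite{Han1} excluded linear relations among separated bulk eigenvalues when the entries have a smooth component. For discrete entries, Luh, O'Rourke and Shearer \cite{LOS} proved that the singular values are simple, and Han \cite{Han2} obtained sharp joint estimates at two arbitrary locations. Section 1.4 of \cite{Han2} reports an extension to finitely many separated bulk locations. Where they apply, Han's bounds are sharper than ours. Phase retrieval, however, needs the Laplacian with its dependent diagonal, four eigenvalues in arbitrary positions, and eigenvector coordinates jointly with eigenvalues.

We borrow several ideas. Reshuffling the neighbours of two vertices comes from \cite{CLNW}, the interlacing argument for gaps from \cite{NTV}, and decoupling from \cite{CTV}. Comparing the size of a net with a small-ball probability is the method of \cite{RV}, and our use of Fourier level sets and their duals follows \cite{Hal,NV}. The Fourier analysis of Schur complements through the arithmetic of resolvent vectors appears in \cite{CJMS,Han2}.

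The main new difficulty is that reshuffling involves only about $d$ vertices, and the remaining matrix depends on which ones they are. When $d$ is much smaller than $n$, arithmetic structure on such a set is invisible to a union bound over a net. We show instead that structure cannot occur for about $1/p$ pairs of vertices at once, since their neighbourhoods cover a positive proportion of $V$. To compare different pairs, we remove the dependence of the resolvent on the pair by a pigeonhole argument, and we work with a growing number of resolvent columns.

\subsection{Organization of the paper}

Section \ref{sec:criterion} gives a deterministic criterion and deduces Theorems \ref{thm:main} and \ref{thm:stable} from Theorem \ref{thm:generic}. Section \ref{sec:arith} contains the arithmetic estimates, and Section \ref{sec:generic} proves Theorem \ref{thm:generic}. Sharpness is discussed in Section \ref{sec:obs}, and open questions in Section \ref{sec:conclusion}.

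\section{A local spectral criterion}\label{sec:criterion}

Although the squared-eigenvector matrix of $\Delta_G$ is singular, only its small minors matter for states of small rank. Let $\mathsf M$ be the matrix $(\phi_i(z)^2)_{z,i}$ with a row of ones appended.

\begin{proposition}\label{prop:criterion}
Let $0<\gamma\le1$ and $n\ge2r$. Assume that
\begin{enumerate}
\item[(a)] the number $0$ and the $n(n-1)$ numbers $\lambda_i-\lambda_j$, $i\ne j$, are at mutual distances at least $\gamma$;
\item[(b)] $|\phi_i(z)|\ge\gamma$ for all $i$ and $z$;
\item[(c)] all minors of $\mathsf M$ of order $2r$ have modulus at least $\gamma$.
\end{enumerate}
Then the conclusions of Theorem \ref{thm:stable} hold for $T\ge4n^2/\gamma$, with the constant $C_r\sqrt n\,\gamma^{-3}$ in \eqref{eq:stable}.
\end{proposition}

\begin{proof}
Let $\epsilon=\|\varrho\|_{Z,T}+|\tr\varrho|$ if $|Z|=2r-1$, and $\epsilon=\|\varrho\|_{Z,T}$ if $|Z|=2r$. Write $\varrho_{ij}$ for the entries of $\varrho$ in the eigenbasis. The signal at $z$ is
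\[
\sum_i\varrho_{ii}\phi_i(z)^2+\sum_{i\ne j}\varrho_{ij}\phi_i(z)\phi_j(z)e^{-\ii t(\lambda_i-\lambda_j)}.
\]
By (a), the Gram matrix of these exponentials for the measure $dt/T$ has off-diagonal entries of modulus at most $2/(\gamma T)$, so its eigenvalues are at least $1/2$. The coefficients of the signal therefore have Euclidean norm at most $2\epsilon$. By (b), the off-diagonal part of $\varrho$ has Hilbert--Schmidt norm at most $2\epsilon/\gamma^2$.

The diagonal part is thus within $2\epsilon/\gamma^2$ of a matrix of rank at most $2r$. By the Eckart--Young theorem, its entries other than the $2r$ largest in modulus have Euclidean norm at most $2\epsilon/\gamma^2$. Now use the constant terms of the signals, together with the trace if $|Z|=2r-1$. They show that a $2r\times2r$ submatrix of $\mathsf M$ maps the $2r$ largest entries to a vector of norm at most $C_r\sqrt n\,\epsilon/\gamma^2$. By (c) and Cramer's rule, the inverse of this submatrix has norm at most $C_r/\gamma$.
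\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:stable}, assuming Theorem \ref{thm:generic}]
The difference of two of the numbers in (a) is a nonzero integer linear form in at most four eigenvalues. Its coefficients sum to zero, so it remains nonzero after substituting $\lambda_1=0$. Condition (b) for $i\ge2$ concerns a single coordinate, and it holds for $i=1$ when $\gamma\le n^{-1/2}$.

In a minor of $\mathsf M$, substitute $\phi_1(z)^2=1/n$. At most one row and one column are then constant, and the other entries are squares of distinct variables. Each monomial of top degree arises from a single permutation, so it has coefficient $\pm1$ or $\pm1/n$.

Conditions (a)--(c) therefore follow from boundedly many applications of Theorem \ref{thm:generic}. Taking for $\varepsilon$ a large negative power of $N$ proves Theorem \ref{thm:stable}.

Taking $\varepsilon=0$ and $r=1$ gives (a)--(c) for some $\gamma>0$, with probability at least $1-\exp(-d^c)$. This proves part (1) of Theorem \ref{thm:main}. The squares of both sides of \eqref{eq:data} are analytic in $t$, so \eqref{eq:data} extends to all times. Parts (2) and (3) follow from Proposition \ref{prop:criterion} with $\varrho=u_0u_0^*-v_0v_0^*$.
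\end{proof}

\section{Arithmetic structure of resolvent vectors}\label{sec:arith}

\subsection{Notation}

Until the last paragraph of Section \ref{sec:generic} we assume $p\le1/2$, so that $d=np$. We write $L=\Delta_G$, and $A_{ij}$ for the edge indicators. Fix $k,m\ge1$ and put
\[
\beta=\frac1{40km},\qquad K=d^{\beta^2/100},\qquad h=d^{-1/2},\qquad \eta=K^5h.
\]
We assume that $d$ is a large enough power of $\log n$ that $K\ge(\log n)^5$. Then every fixed power of $N$ is at most $e^{\sqrt K}$. Constants $c,C$ depend only on $k,m$ and may change from line to line.

We write $|\cdot|$ for the Euclidean norm, $\one_i$ for the indicator of a vertex, $\|x\|_\Z$ for the distance from $x\in\R$ to $\Z$, and
\[
\ee(x)=e^{2\pi\ii x},\qquad [v]=\min_{t\in\R}\|v-t\one\|_\infty .
\]
In each dimension $D$, fix a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-1,1]^D$, whose Fourier transform is supported in $[-1,1]^D$ and bounded by $C^D$. A tensor power of a one-dimensional example will do. Fourier inversion gives Esseen's inequality for a random vector $X$:
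\begin{equation}\label{eq:esseen}
\PP(\|X-x\|_\infty\le\tau)\le\E\chi\Bigl(\frac{X-x}\tau\Bigr)\le(C\tau)^D\int_{\|\theta\|_\infty\le1/\tau}|\E\,\ee(\theta\cdot X)|\,d\theta .
\end{equation}

The matrix Bernstein inequality \cite[Theorem 1.4]{Tr} states that a sum $X$ of independent centered symmetric $n\times n$ matrices of norm at most $2$ satisfies
\[
\PP(\|X\|\ge t)\le2n\exp\bigl(-t^2/(2\|\E X^2\|+4t/3)\bigr).
\]
We have $\E L=dI-p\one\one^T$ and $\|\E(L-\E L)^2\|\le2d$. Hence the event
\[
\Omega_0=\{\|L-\E L\|\le K\sqrt d\}
\]
fails with probability at most $2ne^{-K^2/6}$. On $\Omega_0$ we have $|\lambda_i-d|\le K\sqrt d$ for $i\ge2$, and all degrees lie in $[d/2,3n/5]$.

\subsection{Flat vectors}

Call $v\in\R^V$ \emph{flat} if there is $t\in\R$ such that $|v(i)-t|\le2$ for all but at most $n/K$ vertices. We show that large combinations of eigenvectors or of resolvent columns are not flat.

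\begin{lemma}\label{lem:krylov}
There is an event $\Omega_1$ of probability at least $1-e^{-\sqrt d}$ on which the following holds for all integers $0\le\ell\le2k$ and $1\le s\le n/K$. Let $g_0,\dots,g_\ell\in\R^V$ have entries bounded by $e^{\sqrt K}$ and be supported in a common set of at most $\min(s\sqrt d,2n/K)$ vertices. If $|g_\ell(i)|\ge1$ for at least $s$ vertices, then
\[
\Bigl[\sum_{j=0}^\ell L^jg_j\Bigr]\ge2^{-\ell-2}.
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is clear, because $g_0$ has a zero entry. Let $\ell\ge1$. Since $\|Lg\|_\infty\le2n\|g\|_\infty$, rounding all entries to multiples of $n^{-2k-1}$ changes the sum by $O(1/n)$. There are $\exp(o(\min(sd,n)))$ rounded tuples. It thus suffices to show, for a fixed tuple, that the event $[\sum L^jg_j]<2^{-\ell-1}$ has probability $\pi_0\le\exp(-c\min(sd,n))$.

Let $V_0$ consist of $s$ vertices where $|g_\ell|\ge1$. Choose disjoint sets $V_1,\dots,V_\ell$ of size $\lfloor n/4k\rfloor$ outside the common support. For each $j$, take two independent copies of the edges between $V_{j-1}$ and $V_j$, and take one copy of all other edges. This produces $2^\ell$ graphs. By $\ell$ applications of the Cauchy--Schwarz inequality, the event holds for all of them with probability at least $\pi_0^{2^\ell}$. In that case the alternating sum $v$ of the $2^\ell$ vectors $\sum L^jg_j$ satisfies $[v]<1/2$.

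Let $L_j$ be the difference of the Laplacians of the two copies of the $j$th layer, and let $\Xi_j$ be the difference of their $V_j\times V_{j-1}$ adjacency matrices. Powers of $L$ below the $\ell$th cancel in $v$. Up to sign, $v$ is therefore the sum of the products of $L_1,\dots,L_\ell$ in all orders, applied to $g_\ell$. The matrix $L_j$ involves only the vertices of $V_{j-1}\cup V_j$, and $g_\ell$ vanishes on $V_1\cup\dots\cup V_\ell$. So only $L_\ell\cdots L_1g_\ell$ survives. Hence $v$ vanishes outside $\bigcup V_j$, and
\[
v|_{V_\ell}=\pm\,\Xi_\ell\cdots\Xi_1(g_\ell|_{V_0}).
\]

Suppose that a fixed vector $x$ has $s$ entries of modulus at least $1$, and select $\min(s,\lfloor1/p\rfloor)$ of them. In a given row of $\Xi_j$, exactly one of the selected entries is nonzero with probability at least $c\min(sp,1)$. The sign of that entry is uniform. Each coordinate of $\Xi_jx$ thus has modulus at least $1$ with probability at least $c\min(sp,1)$, independently of the others. By Chernoff's bound, $\Xi_jx$ again has $s$ such coordinates, except with probability $\exp(-c\min(sd,n))$.

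Iterating gives $\PP([v]<1/2)\le\ell\exp(-c\min(sd,n))$, and the bound on $\pi_0$ follows.
\end{proof}

Given $E_1,\dots,E_k$ outside the spectrum of $L$, and a family $f=(f_j,f_j')_{j\le k}$ of vectors in $\R^V$, put
\begin{equation}\label{eq:vf}
\cG_j=(L-E_j)^{-1},\qquad v(f)=\sum_{j=1}^k(\cG_jf_j+\cG_j^2f_j').
\end{equation}

\begin{lemma}\label{lem:flat}
There is a constant $C_0$ such that the following hold on $\Omega_1$.
\begin{enumerate}
\item[(a)] A flat vector in the span of two eigenvectors orthogonal to $\one$ has norm less than $N^{C_0}$.
\item[(b)] Let $0<\sigma\le1/N$, and let $E_1,\dots,E_k\in[0,n]$ be at mutual distances at least $\sigma/2$. Let $f$ be supported in a set of at most $K^3$ vertices. If $v(f)$ is flat, then $\|f\|_\infty<\sigma^{-C_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a monic polynomial of degree $\ell\le2k$ with roots in $[0,n]$. Suppose that $v$ is flat and that $P(L)v=\sum_{j<\ell}L^jy_j$, where the $y_j$ are supported in a common set of at most $K^3$ vertices. We claim that
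\begin{equation}\label{eq:claim}
[v]+\max_j\|y_j\|_\infty\le N^C.
\end{equation}

First, $\max_j\|y_j\|_\infty\le n^C[\sum L^jy_j]$. To see this, choose $j_0$ maximizing $n^{(2k+1)j}\|y_j\|_\infty$ and normalize so that $\|y_{j_0}\|_\infty=1$. Then all $\|y_j\|_\infty\le n^C$, and the terms with $j>j_0$ contribute $O(1/n)$. Lemma \ref{lem:krylov} with $s=1$ applies to the remaining terms.

Next, write $v=t\one+g+v'$, where $\|v'\|_\infty\le2$ and $g$ has at most $n/K$ nonzero entries. Since $L\one=0$,
\begin{equation}\label{eq:approx}
\Bigl[P(L)g-\sum_{j<\ell}L^jy_j\Bigr]\le n^C.
\end{equation}
With $H=\|g\|_\infty$, it follows that $\|y_j\|_\infty\le n^C(1+H)$. It remains to bound $H$, and we may assume $H\ge1$.

Take a constant $B$ such that $\|P(L)\|_{\infty\to\infty}\le n^{B-1}$, and let $s_u=\#\{i:|g(i)|\ge Hn^{-Bu}\}$. As $1\le s_u\le n$, some integer $0\le u\le3\log n/\log d$ satisfies $s_{u+1}\le d^{1/3}s_u$. Divide \eqref{eq:approx} by $\tau=Hn^{-Bu}$, and delete the entries of $g/\tau$ of modulus less than $n^{-B}$. This costs at most $1/n$.

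The resulting coefficient vectors are bounded by $N^C$ and supported on at most $s_{u+1}+K^3$ vertices. The leading one has $s_u$ entries of modulus at least $1$. Lemma \ref{lem:krylov} with $s=s_u$ gives $\tau\le n^C$. Hence $H\le N^C$, which proves \eqref{eq:claim}.

Part (a) is the case where $P$ is quadratic and $y_j=0$, since $|v|\le\sqrt n\,[v]$ when $v\perp\one$.

For (b), take $P(t)=\prod(t-E_j)^2$ and $P_j(t)=P(t)/(t-E_j)^2$. The relevant vectors $y_l$ are the coefficients of
\[
y(t)=\sum_jP_j(t)\bigl((t-E_j)f_j+f_j'\bigr).
\]
By \eqref{eq:claim}, the value $P_j(E_j)f_j'$ and the derivative $P_j(E_j)f_j+P_j'(E_j)f_j'$ of $y$ at $E_j$ are bounded by $N^C$. Since $P_j(E_j)\ge(\sigma/2)^{2k}$, part (b) follows.
\end{proof}

\subsection{A volume estimate}

For a compact set $B\subset[-1,1]^D$ of positive volume, define
\[
\|x\|_B=\Bigl(\frac1{\vol B}\int_B\|x\cdot\theta\|_\Z^2\,d\theta\Bigr)^{1/2},\qquad S=\{x\in\R^D:\|x\|_B\le2\eta\}.
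\]
The function $\|\cdot\|_B$ is even, subadditive and bounded by the $\ell^1$ norm.

\begin{lemma}\label{lem:volume}
We have $\vol S\le(C\eta)^D/\vol B$.

Let moreover $r\le K^4$, and let $\Phi:\R^D\to\R^r$ be a linear map such that
\begin{equation}\label{eq:nondeg}
\max_{x\in S}|\omega\cdot\Phi x|\ge\|\omega\|_1\qquad\text{for all }\omega\in\R^r.
\end{equation}
Then, for every $t\in\R^r$,
\[
\vol\{x\in S:\Phi x\in t+\Z^r+[-2\eta,2\eta]^r\}\le(C\eta)^D(Cr\eta)^r/\vol B .
\]
\end{lemma}

\begin{proof}
On $S'=\{\|x\|_B\le1/10\}$, the Fourier transform of the indicator of $B$ has real part at least $\frac12\vol B$. So $S'$ is compact, and $\vol S'\le4/\vol B$ by Plancherel's theorem. Let $u=\lfloor1/(100\eta)\rfloor$. Any sum of at most $5u$ elements of $S$ lies in $S'$. In particular the dilate $uS$ does, which proves the first bound.

The set in the second bound is the union of the pieces
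\[
S_y=\{x\in S:\|\Phi x-t-y\|_\infty\le2\eta\},\qquad y\in\Z^r.
\]
Choose a point $x_y$ in each nonempty piece, and let $S_*$ be a piece of maximal volume. Also choose $x^1,\dots,x^r\in S$ maximizing $|\det(\Phi x^1,\dots,\Phi x^r)|$. By Cramer's rule, $\Phi S$ lies in the parallelepiped $\Pi=\{\sum c_s\Phi x^s:|c_s|\le1\}$. By \eqref{eq:nondeg}, $\Pi$ contains $[-1,1]^r$.

Consider the subsets of $S'$ given by
\[
x_y+3\sum_{s=1}^rj_sx^s+uS_*,\qquad j_s\in\Z,\quad 0\le j_s<\lfloor u/r\rfloor .
\]
We claim that they are disjoint. The set $\Phi(uS_*)$ has $\ell^\infty$-diameter at most $1/25$. For two translation vectors with the same $(j_s)$ and different $y$, the images under $\Phi$ are at distance at least $1-4\eta$. For different $(j_s)$, the difference of the images is not in the interior of $\Pi$, so it has $\ell^\infty$ norm at least $1$. This proves the claim. Adding volumes gives $\lfloor u/r\rfloor^ru^D\sum_y\vol S_y\le4/\vol B$.
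\end{proof}

\subsection{The counting argument}

Call a real $n\times D$ matrix $W$ \emph{admissible} if $D\le K^4$, its entries are bounded by $e^K$, and there is a $D\times D$ matrix $\Lambda$ such that $\|\Lambda-dI\|\le3K\sqrt d$ and $LW-W\Lambda$ has at most $K^3$ nonzero rows. The rows of $W$ are denoted by $w_i$.

\begin{lemma}\label{lem:count}
Fix a set $V_*$ of at most $3/p$ vertices, and condition on all edges meeting it. Fix at most $2/p$ disjoint sets $Y_b\subset V$, of total size at least $\beta n$. The following event has conditional probability at most $e^{-2n}$.

The event $\Omega_0$ holds, and there are an admissible $W$, an integer $r\in[\beta D,D]$, $r\times D$ matrices $\Phi_b$ with entries in $[-1,1]$, and vectors $t_b\in\R^r$, such that
\begin{enumerate}
\item[(i)] for every $b$ and every $\omega$ with $\|\omega\|_1=1$, the vector $(\omega\cdot\Phi_bw_i)_{i\in V}$ is not flat;
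\item[(ii)] $\Phi_bw_i\in t_b+\Z^r+[-\eta,\eta]^r$ for all $b$ and $i\in Y_b$, with at most $n/K$ exceptions in total.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $K^8$ pairs $(D,r)$, so we fix one.

\smallskip
\noindent{\bf Step 1.} \emph{Rounding.}
Round the entries of $W$ to multiples of $h$, and those of $\Lambda$ and $\Phi_b$ to multiples of $e^{-2K}$, always towards zero. Denote the results by tildes. Then
\begin{align*}
L\tilde W-\tilde W\tilde\Lambda={}&\bigl(LW-W\Lambda-p\one\one^T(\tilde W-W)\bigr)\\
&+\bigl((L-\E L)(\tilde W-W)-(\tilde W-W)(\Lambda-dI)+\tilde W(\Lambda-\tilde\Lambda)\bigr).
\end{align*}
The first bracket has entries bounded by $e^{2K}$, and all but $K^3$ of its rows are equal. The second has Hilbert--Schmidt norm at most $5K\sqrt{nD}$. Rounding each bracket to an integer matrix gives
\begin{equation}\label{eq:target}
\max_{i,l}|(L\tilde W-\tilde W\tilde\Lambda-\Gamma)_{il}|\le1,
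\end{equation}
where $(\tilde\Lambda,\Gamma)$ belongs to a deterministic family of size at most $(CK)^{nD}$. Note also that $\|\Phi_bw_i-\tilde\Phi_b\tilde w_i\|_\infty\le2Dh\le\eta/10$.

\smallskip
\noindent{\bf Step 2.} \emph{Sampling the rows.}
Let $V'=V\setminus V_*$ and $\psi_J(\theta,t)=\sum_{j\in J}\|\tilde w_j\cdot\theta-t\|_\Z^2$. We claim that some $J\subset V'$ with $|J|\le2n/K$ satisfies
\begin{equation}\label{eq:sample}
\psi_J(\theta,t)\le K^6/p\ \Longrightarrow\ \psi_{V'}(\theta,t)\le K^8/p\qquad(\theta\in[-1,1]^D,\ t\in\R).
\end{equation}
The functions $\psi_J$ are periodic in $t$ and $e^{2K}$-Lipschitz. Up to an error $1$, they are therefore determined by a net of $e^{O(K^5)}$ points.

Put each vertex of $V'$ in $J$ independently with probability $1/K$. Then $\E e^{-\psi_J}\le e^{-\psi_{V'}/2K}$. At a net point where $\psi_{V'}\ge K^8/p-1$, Markov's inequality gives $\PP(\psi_J\le K^6/p+1)\le e^{-K^6}$. Since $\PP(|J|>2n/K)\le1/2$, the claim follows.

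Now define
\[
B=\{\theta\in[-1,1]^D:\min_t\psi_J(\theta,t)\le K^6/p\}.
\]
This set depends only on the rows indexed by $J$. It contains $[-e^{-2K},e^{-2K}]^D$, so $\vol B\ge e^{-2K^5}$.

For $\theta\in B$, \eqref{eq:sample} gives $\sum_{i,j\in V'}\|(\tilde w_i-\tilde w_j)\cdot\theta\|_\Z^2\le4|V'|K^8/p$. Averaging over $B$ and over $j$, we find $o\in V'$ with $\sum_{i\in V'}\|\tilde w_i-\tilde w_o\|_B^2\le4K^8/p$. Hence
\begin{equation}\label{eq:container}
\|\tilde w_i-\tilde w_o\|_B\le\eta
\end{equation}
for all but $|V_*|+4n/K^2\le n/K$ vertices $i\in V$.

By (i), for each $b$ and each $\omega$ with $\|\omega\|_1=1$, some $i$ satisfying \eqref{eq:container} has $|\omega\cdot\Phi_b(w_i-w_o)|>2$. So every $\tilde\Phi_b$ satisfies \eqref{eq:nondeg}.

\smallskip
\noindent{\bf Step 3.} \emph{Counting the rounded matrices.}
Let $R$ be the union of $V_*$, $J$, $\{o\}$ and the exceptions to (ii) and \eqref{eq:container}. Then $|R|\le5n/K$. Choose $\tilde t_b\in h\Z^r\cap[0,1]^r$ within $h$ of $t_b-\tilde\Phi_b\tilde w_o$ modulo $\Z^r$. Call the data
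\[
J,\quad R,\quad o,\quad(\tilde w_i)_{i\in R},\quad(\tilde\Phi_b,\tilde t_b)_b
\]
the \emph{skeleton}. A row has $e^{O(KD)}$ possible values, and the last item has $e^{O(K^9/p)}$. So there are at most $C^{nD}$ skeletons. The skeleton determines $B$, and we keep only those skeletons for which all $\tilde\Phi_b$ satisfy \eqref{eq:nondeg}.

For $i\notin R$, the cube of side $h$ centered at $\tilde w_i-\tilde w_o$ lies in $S$. By Lemma \ref{lem:volume}, the row $\tilde w_i$ has at most $(CK^5)^D/\vol B$ possible values. If moreover $i\in Y_b$, then $\tilde\Phi_b$ maps this cube into $\tilde t_b+\Z^r+[-2\eta,2\eta]^r$, and the bound improves by the factor $(Cr\eta)^r\le d^{-\beta D/3}$. At least $\beta n/2$ rows are of this kind. A skeleton thus corresponds to at most
\begin{equation}\label{eq:number}
\bigl((CK^5)^D/\vol B\bigr)^{n-|R|}\,d^{-\beta^2nD/6}
\end{equation}
matrices $\tilde W$.

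\smallskip
\noindent{\bf Step 4.} \emph{The union bound.}
Fix a skeleton and $\tilde W,\tilde\Lambda,\Gamma$. Condition on all edges except those between $J$ and $V\setminus R$. For $i\notin R$, the $i$th row of $L\tilde W$ is a constant plus $\sum_{j\in J}A_{ij}(\tilde w_i-\tilde w_j)$, and these rows are independent.

Since $|1-p+p\,\ee(x)|\le\exp(-p\|x\|_\Z^2)$, their characteristic functions are bounded by $e^{-K^6}$ on $[-1,1]^D\setminus B$. By \eqref{eq:esseen} and the lower bound on $\vol B$, the probability of \eqref{eq:target} is at most $(C^D\vol B)^{n-|R|}$.

The factor $\vol B$ cancels against \eqref{eq:number}. The total probability is at most $(CK^6d^{-\beta^2/6})^{nD}\le e^{-3n}$.
\end{proof}

For distinct vertices $a,b$, let $\mathcal P(a,b)$ be the set of vertices $i\ne a,b$ adjacent to $b$ but not to $a$. Call $v\in\R^V$ \emph{resonant at $(a,b)$} if
\[
\min_{t\in\R}\sum_{i\in\mathcal P(a,b)}\|v(i)-t\|_\Z^2\le K^3 .
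\]

\begin{proposition}\label{prop:structure}
There is an event $\Omega\subset\Omega_0\cap\Omega_1$ of probability at least $1-e^{-K}$ on which every admissible matrix $W$ has the following properties.
\begin{enumerate}
\item[(a)] If $D=1$ and $W$ is not flat, no interval of length $\eta$ contains more than $\beta n$ of its entries.
\item[(b)] Fix $a\in V$ and an integer $r\in[\beta D,D]$. For at most $2/p$ vertices $b$ is there a $D\times r$ matrix $\Theta$, with entries in $[-1,1]$, such that all columns of $W\Theta$ are resonant at $(a,b)$ and no vector $W\Theta\omega$ with $\|\omega\|_1=1$ is flat.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), apply Lemma \ref{lem:count} with $V_*=\emptyset$, a single set $Y$ and $\Phi=1$, and sum over the at most $2^n$ choices of $Y$.

For (b), fix $a$ and a set of $\lceil1/p\rceil$ other vertices $b$. There are $e^{o(n)}$ such choices. Let $V_*$ consist of $a$ and these vertices. Let $Y_b\subset\mathcal P(a,b)$ be the set of vertices outside $V_*$ whose only neighbour in $V_*$ is $b$. These sets are disjoint, and they are determined by the edges meeting $V_*$. The vertices outside $V_*$ belong to $\bigcup Y_b$ independently, each with probability at least $(1-p)^{2/p}\ge1/16$. So $\sum|Y_b|\ge\beta n$, except with probability $e^{-cn}$.

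Suppose that each of the chosen vertices $b$ has a matrix $\Theta_b$ as in (b), and put $\Phi_b=\Theta_b^T$. Then (i) of Lemma \ref{lem:count} holds. By resonance and Markov's inequality, (ii) holds with at most $(2/p)\,rK^3/\eta^2\le2n/K^3$ exceptions. Lemma \ref{lem:count} and a union bound finish the proof.
\end{proof}

Put $\kappa=N^{-C_0-1}$. Applying (a) and Lemma \ref{lem:flat}(a) to $W=N^{C_0}\phi_i$, we see that on $\Omega$
\begin{equation}\label{eq:levels}
\#\{b:|\phi_i(a)-\phi_i(b)|<\kappa\}\le\beta n\qquad(i\ge2,\ a\in V).
\end{equation}

\section{Genericity of the spectral data}\label{sec:generic}

\subsection{Reshuffling two neighbourhoods}

Fix distinct vertices $a,b$. Let $\mathcal F$ be generated by the sums $A_{ai}+A_{bi}$ for $i\ne a,b$, by $A_{ab}$, and by all edges not meeting $\{a,b\}$. Let $\mathcal I$ be the set of $i\ne a,b$ for which this sum equals $1$. Given $\mathcal F$, the numbers $x_i=A_{ai}-A_{bi}$, $i\in\mathcal I$, are independent uniform signs. Put
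\[
\nu=\tfrac12(\one_a-\one_b),\qquad U=\{w\perp\one:w(a)=w(b)\},\qquad M=P_UL|_U,
\]
where $P_U$ is the orthogonal projection onto $U$.

The formula $\langle Lw,w\rangle=\sum_{i<j}A_{ij}(w(i)-w(j))^2$ shows that $M$ and $\langle L\nu,\nu\rangle$ are $\mathcal F$-measurable. The signs enter only through
\[
\xi=\xi(x)=P_UL\nu=\frac12\sum_{i\in\mathcal I}x_i\Bigl(\frac{\one_a+\one_b}2-\one_i\Bigr),
\]
and we have
\begin{equation}\label{eq:LM}
Lw=Mw+2\langle\xi,w\rangle\nu\qquad(w\in U).
\end{equation}

We write $\E_x$ for an average over fresh signs, with $\mathcal F$ fixed. For $v\in U$, since $\mathcal P(a,b)\subset\mathcal I$,
\begin{equation}\label{eq:cos}
|\E_x\ee(\langle\xi(x),v\rangle)|=\prod_{i\in\mathcal I}|\cos\pi(v(i)-v(a))|\le e^{-\Psi(v)},
\qquad
\Psi(v):=\sum_{i\in\mathcal P(a,b)}\|v(i)-v(a)\|_\Z^2 .
\end{equation}
The same bound holds for any partial sum of $\xi(x)$ whose index set contains $\mathcal P(a,b)$. The left side of \eqref{eq:cos} depends only on $v$ and $\mathcal F$. The right side may be computed in any graph compatible with $\mathcal F$.

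\subsection{Eigenvalue gaps}

Let $\Omega(\sigma)$ be the event that $\Omega$ holds and all gaps $\lambda_{i+1}-\lambda_i$ exceed $\sigma$.

\begin{lemma}\label{lem:gap}
For $e^{-K}\le\sigma\le1$, we have $\PP(\Omega\setminus\Omega(\sigma))\le N^C\sigma$.
\end{lemma}

\begin{proof}
For a pair $(a,b)$, call a unit vector $w\in U$ \emph{smooth} if
\[
|\E_x\ee(\theta\langle\xi(x),w\rangle)|\le e^{-K^2}\qquad\text{for }N^{C_0}\le|\theta|\le e^K.
\]
For each eigenvalue $\mu$ of $M$, choose in an $\mathcal F$-measurable way a smooth $w_\mu$ with $|(M-\mu)w_\mu|\le\sigma$, whenever one exists. By \eqref{eq:esseen},
\begin{equation}\label{eq:gapball}
\PP\bigl(|\langle\xi,w_\mu\rangle|\le2\sigma/\kappa\mid\mathcal F\bigr)\le N^C\sigma .
\end{equation}

Suppose that $\Omega$ holds and $\lambda_{i+1}-\lambda_i\le\sigma$. Then $i\ge2$. Apply Proposition \ref{prop:structure}(b) with $r=1$ to the two-column matrix $e^K(\phi_i,\phi_{i+1})$, together with Lemma \ref{lem:flat}(a) and \eqref{eq:levels}. We obtain a pair $(a,b)$ such that $|\phi_i(a)-\phi_i(b)|\ge\kappa$ and no vector of $\operatorname{span}(\phi_i,\phi_{i+1})$ with norm in $[N^{C_0},e^K]$ is resonant at $(a,b)$.

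This span contains a unit vector $w\in U$, which is smooth by \eqref{eq:cos}. By interlacing, $M$ has an eigenvalue $\mu\in[\lambda_i,\lambda_{i+1}]$. As $|(M-\mu)w|\le|(L-\mu)w|\le\sigma$, the vector $w_\mu$ exists. Pairing \eqref{eq:LM} for $w_\mu$ with $\phi_i$ gives $\kappa|\langle\xi,w_\mu\rangle|\le2\sigma$. It remains to sum \eqref{eq:gapball} over the at most $n^3$ choices of $a,b,\mu$.
\end{proof}

\subsection{A joint small-ball estimate}

The next bound has the same power of $\delta$ as it would for a random vector with a bounded density. The constant $C$ does not depend on $\delta$.

\begin{proposition}\label{prop:smallball}
Let $\sigma\le\kappa^3$ and $e^{-K/10}\le\delta\le\sigma^3$. Fix a set $Z$ of $m$ vertices, real numbers $E_1,\dots,E_k$, and vectors $t_1,\dots,t_k\in\R^Z$ with $1/n\le|t_j|\le2$. Let $\mathcal E$ be the event that $\Omega(\sigma)$ holds and $L$ has orthonormal eigenvectors $\varphi_1,\dots,\varphi_k\perp\one$, with eigenvalues $\mu_j$, such that
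\[
\delta\le\mu_j-E_j\le2\delta,\qquad\bigl|\varphi_j|_Z-t_j\bigr|\le\delta\qquad(1\le j\le k).
\]
Then $\PP(\mathcal E)\le\sigma^{-C}\delta^{k(m+1)}$.
\end{proposition}

\begin{proof}
We view $\R^Z$ as a subspace of $\R^V$. Let $F_j$ be the orthogonal complement of $t_j$ in $\R^Z$, and identify $\bigoplus F_j$ isometrically with $\R^{k(m-1)}$.

\smallskip
\noindent{\bf Step 1.} \emph{Equations for the signs.}
Assume that $\mathcal E$ holds. Let $a,b\notin Z$ be such that $s_j=\varphi_j(a)-\varphi_j(b)$ has modulus at least $\kappa$ for every $j$. We first show that $R_j=(M-E_j)^{-1}$ exists and
\begin{equation}\label{eq:Rbound}
\|R_j\|\le\sigma^{-2}\qquad(1\le j\le k).
\end{equation}

Let $w\in U$ be a unit vector and $\epsilon=|(M-\mu_j)w|$. Pairing \eqref{eq:LM} with $\varphi_j$ gives $|\langle\xi,w\rangle|\le\epsilon/\kappa$, so $|(L-\mu_j)w|\le3\epsilon/\kappa$. The component $w'$ of $w$ orthogonal to $\varphi_j$ therefore has norm at most $3\epsilon/(\kappa\sigma)$. Since $w(a)=w(b)$, we also have $\kappa|\langle w,\varphi_j\rangle|\le2|w'|$. Hence $\epsilon\ge\kappa^2\sigma/9\ge2\sigma^2$, and \eqref{eq:Rbound} follows.

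Write $\varphi_j=s_j(\nu-w_j)$ with $w_j\in U$. The eigenvalue equation and the normalization read
\[
(M-\mu_j)w_j=\xi,\qquad\langle\xi,w_j\rangle=\langle L\nu,\nu\rangle-\mu_j/2,\qquad s_j^{-2}=\tfrac12+|w_j|^2 .
\]
Moreover $w_j|_Z=-\varphi_j|_Z/s_j$, and $w_j-R_j\xi=(\mu_j-E_j)R_jw_j$ has norm at most $\sigma^{-3}\delta$.

It follows that the signs of $G$ satisfy the following equations, up to an error of at most $\delta'=\sigma^{-C_1}\delta$ in each coordinate, where $C_1\ge10$ is a constant:
\begin{equation}\label{eq:system}
\begin{aligned}
\cQ_j(x)&:=\langle R_j\xi(x),\xi(x)\rangle\approx\langle L\nu,\nu\rangle-E_j/2,\\
\cQ_j'(x)&:=\langle R_j^2\xi(x),\xi(x)\rangle-|t_j|^{-4}\langle R_j\xi(x),t_j\rangle^2\approx-1/2,\\
\cL_j(x)&:=P_{F_j}R_j\xi(x)\approx0 .
\end{aligned}
\end{equation}
Here $\cQ=(\cQ_j,\cQ_j')_j$ consists of $2k$ quadratic forms, and $\cL=(\cL_j)_j$ of $k(m-1)$ linear forms. Their coefficients and the right sides are $\mathcal F$-measurable.

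\smallskip
\noindent{\bf Step 2.} \emph{Regular pairs.}
Put $H=\sigma^{-C_0-1}$. Call a pair $a,b\notin Z$ \emph{regular} if \eqref{eq:Rbound} holds and
\begin{align}
|\E_x\ee(\zeta\cdot\cL)|&\le e^{-K^2}&&\text{for }H\le\|\zeta\|_\infty\le1/\delta',\label{eq:R1}\\
|\E_x\ee(\theta\cdot\cQ+\zeta\cdot\cL)|&\le e^{-K^2}&&\text{for }H\le\|\theta\|_\infty\le1/\delta'\text{ and all }\zeta.\label{eq:R2}
\end{align}
Regularity is an $\mathcal F$-measurable property. For a regular pair, Fourier inversion in the quadratic variables bounds the conditional probability of \eqref{eq:system} by
\[
C\delta'^{\,2k}\int_{\|\theta\|_\infty\le1/\delta'}\bigl|\E_x\ee(\theta\cdot\cQ)\chi(\cL/\delta')\bigr|\,d\theta .
\]

For $\|\theta\|_\infty\ge H$, expand $\chi$ in a Fourier integral. By \eqref{eq:R2}, the integrand is at most $Ce^{-K^2}$. For $\|\theta\|_\infty<H$, \eqref{eq:esseen} and \eqref{eq:R1} bound it by
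\[
\E_x\chi(\cL/\delta')\le C(H\delta')^{k(m-1)}+Ce^{-K^2}.
\]
Since $e^{-K^2}\le\delta^{k(m+1)}$, the conditional probability is at most $\sigma^{-C}\delta^{k(m+1)}$.

There are at most $n^2$ pairs. It therefore suffices to show that every graph in $\mathcal E$ has a regular pair with $|s_j|\ge\kappa$ for all $j$.

\smallskip
\noindent{\bf Step 3.} \emph{Candidates.}
Fix a graph in $\mathcal E$, a vertex $a\notin Z$, and a set $X$ of $\lfloor K^3\rfloor$ neighbours of $a$. As all degrees are at most $3n/5$, at least $n/5$ vertices $b$ are non-adjacent to at least a quarter of $X$. Discard those in $Z\cup X\cup\{a\}$, and those for which some $|s_j|<\kappa$. By \eqref{eq:levels}, at least $n/10$ vertices remain. We call them \emph{candidates}. They all satisfy \eqref{eq:Rbound}. We will show that each of \eqref{eq:R1} and \eqref{eq:R2} fails for at most $2/p=o(n)$ candidates.

We use the notation \eqref{eq:vf}. The $E_j$ are at mutual distances at least $\sigma/2$, and $\|\cG_j\|\le1/\delta$. On $\varphi_j^\perp$, the norm of $\cG_j$ is at most $2/\sigma$.

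For $Y=Z$ or $Y=X$, let $W_Y$ be the matrix with the $2k|Y|$ columns
\[
e^{K/2}\cG_j\one_i,\quad e^{K/2}\cG_j^2\one_i\qquad(j\le k,\ i\in Y).
\]
It is admissible, with $\Lambda$ made of $2\times2$ Jordan blocks with eigenvalues $E_j$. It does not depend on $b$. If $f$ is supported in $Y$ and $\|f\|_\infty\le e^{K/2}$, then $v(f)$ is a combination of the columns of $W_Y$ with coefficients in $[-1,1]$.

\smallskip
\noindent{\bf Step 4.} \emph{The linear forms.}
Suppose that \eqref{eq:R1} fails for a candidate $b$ and a frequency $\zeta=(\zeta_j)$. Then $\zeta\cdot\cL=\langle\xi(x),v\rangle$, where $v=\sum v_j$ and $v_j=R_jP_U\zeta_j$. By \eqref{eq:cos}, $\Psi(v)\le K^2$.

By \eqref{eq:LM}, there are scalars $c_j$ such that $(L-E_j)v_j=\zeta_j+c_j\nu$ modulo constant vectors. Pair this identity with $\varphi_j$. Since $\zeta_j\perp t_j$, we have $|\langle\zeta_j,\varphi_j\rangle|\le\delta|\zeta_j|$, and so
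\[
|c_j|\le6\kappa^{-1}\sigma^{-2}\delta|\zeta_j|\le\sigma^7 .
\]

Choose $\gamma_j$ such that $\nu-\gamma_jt_j\perp\varphi_j$. As $\langle t_j,\varphi_j\rangle\ge1/(2n^2)$, we have $|\gamma_j|\le2n^2$ and $|\cG_j(\nu-\gamma_jt_j)|\le Cn^2/\sigma$. Up to a constant vector, $v$ is thus within $1/n$ of $v(f)$, where
\[
f_j=\zeta_j+c_j\gamma_jt_j,\qquad f_j'=0 .
\]
So $v(f)$ is resonant at $(a,b)$. The family $f$ is supported in $Z$, and $\sigma^{-C_0}\le\|f\|_\infty\le e^{K/2}$. By Lemma \ref{lem:flat}(b), $v(f)$ is not flat. Proposition \ref{prop:structure}(b), applied to $W_Z$ with $r=1$, shows that at most $2/p$ candidates are of this kind.

\smallskip
\noindent{\bf Step 5.} \emph{The quadratic forms.}
Suppose that \eqref{eq:R2} fails for a candidate $b$ and a frequency $\theta=(\theta_j,\theta_j')_j$. With $\tau_j=R_jP_Ut_j$, we have $\theta\cdot\cQ=\langle\mathcal T\xi(x),\xi(x)\rangle$, where
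\[
\mathcal T=\sum_j\bigl(\theta_jR_j+\theta_j'R_j^2-\theta_j'|t_j|^{-4}\tau_j\tau_j^T\bigr).
\]
Let $\mathcal I'$ be the set of vertices of $X$ not adjacent to $b$. It is a subset of $\mathcal I$, it is disjoint from $\mathcal P(a,b)$, and $|\mathcal I'|\ge|X|/4$. Split $\xi(x)=\xi'(x')+\xi''(x'')$ according to $\mathcal I'$ and its complement in $\mathcal I$.

The only term of the phase in \eqref{eq:R2} that involves both $x'$ and $x''$ is $2\langle\mathcal T\xi',\xi''\rangle$. The Cauchy--Schwarz inequality in $x''$ and \eqref{eq:cos} give
\[
e^{-2K^2}\le\E_{x',\tilde x'}\exp\Bigl(-\Psi\bigl(2\mathcal T(\xi'(x')-\xi'(\tilde x'))\bigr)\Bigr),
\]
where $\tilde x'$ is an independent copy of $x'$. So, for some $\tilde x'$, this value of $\Psi$ is at most $3K^2$ for a proportion at least $e^{-3K^2}$ of all $x'$.

Let $\xi$ be the vector of our fixed graph, and consider the $3k+1$ linear functionals
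\begin{equation}\label{eq:functionals}
y\mapsto y(a),\quad\langle\xi,R_jy\rangle,\quad\langle\xi,R_j^2y\rangle,\quad\langle\tau_j,y\rangle .
\end{equation}
They are bounded by $e^K$ on the vectors $\xi'(x')$. By the pigeonhole principle, the above sign vectors contain a subset $\mathcal A$, of density at least $e^{-4K^2}$ in $\{\pm1\}^{\mathcal I'}$, on which each functional varies by at most $e^{-2K}$.

Let $y=\xi'(x'_1)-\xi'(x'_2)$ with $x'_1,x'_2\in\mathcal A$. Since $\sqrt\Psi$ is even and subadditive, $\Psi(2\mathcal Ty)\le12K^2$. The number $y(a)=y(b)$ is a multiple of $1/2$, so it vanishes, and $y$ is supported in $X$. By \eqref{eq:LM},
\[
R_jy=\cG_jy+2\langle\xi,R_jy\rangle\cG_j\nu,\qquad
R_j^2y=\cG_jR_jy+2\langle\xi,R_j^2y\rangle\cG_j\nu .
\]
The functionals \eqref{eq:functionals} have modulus at most $e^{-2K}$ at $y$, while $\|\theta\|_\infty$ and $\|\cG_j\|$ are at most $e^{K/10}$. Therefore
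\[
|2\mathcal Ty-v(f^y)|\le e^{-K},\qquad f^y:=(2\theta_jy,\,2\theta_j'y)_{j\le k}.
\]
Hence $v(f^y)$ is resonant at $(a,b)$, and $\|f^y\|_\infty\le e^{K/2}$.

It remains to find many independent differences $y$. Let $r=\lfloor|X|/16\rfloor\le|\mathcal I'|/4$. The Sauer--Shelah lemma \cite{Sa} states that a subset of $\{\pm1\}^l$ with more than $\sum_{j<r}\binom lj$ elements realizes all sign patterns on some $r$ coordinates. For $l=|\mathcal I'|$, this sum is at most $2^le^{-l/8}<|\mathcal A|$. So there are vertices $i_1,\dots,i_r$ and differences $y_1,\dots,y_r$ such that $y_s(i_s)=1$ and $y_s(i_{s'})=0$ for $s'\ne s$.

If $\|\omega\|_1=1$, then
\[
\Bigl\|\sum_s\omega_sf^{y_s}\Bigr\|_\infty\ge H/r\ge\sigma^{-C_0}.
\]
By Lemma \ref{lem:flat}(b), $\sum\omega_sv(f^{y_s})$ is not flat. Since $r\ge\beta\cdot2k|X|$, Proposition \ref{prop:structure}(b) applies to $W_X$. At most $2/p$ candidates are of this kind, and the proof is complete.
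\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

Constants may now depend on $q$ as well. We may assume that the largest coefficient of $F$ has modulus $1$.

Every unit vector has a coordinate of modulus at least $n^{-1/2}$. We replace $m$ by $m+k$ and regard $F$ as independent of the new variables. It is then enough to treat tuples for which each $\phi_{i_j}$ has norm at least $n^{-1/2}$ on $Z=\{z_1,\dots,z_m\}$.

Let $l=k(m+1)$. The spectral data lie in $[-n,n]^l$. Tile $\R^l$ by boxes of side $\delta$ in the eigenvalue variables and $\delta/m$ in the other variables. On a box that meets $\{|F|\le\delta\}\cap[-n,n]^l$, we have $|F|\le n^C\delta$.

The inequality of Brudnyi and Ganzburg \cite{BG} states that, for a convex body $\mathcal B\subset\R^l$,
\[
\vol\{x\in\mathcal B:|F(x)|\le t\}\le4l\,\vol(\mathcal B)\Bigl(\frac t{\max_{\mathcal B}|F|}\Bigr)^{1/q}.
\]
For $\mathcal B=[-2n,2n]^l$ the maximum is at least $c$. So there are at most $n^C\delta^{1/q-l}$ such boxes.

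Apply Proposition \ref{prop:smallball} to each relevant box and each choice of vertices, and use Lemma \ref{lem:gap}. The conclusion of the theorem with $\varepsilon=\delta$ fails with probability at most
\[
\sigma^{-C}\delta^{1/q}+N^C\sigma+e^{-K}.
\]
Take $\sigma=\delta^{1/B}$ for a sufficiently large constant $B$. The bound becomes $N^C\delta^{1/B}$, and it is valid for $e^{-K/10}\le\delta\le\kappa^{3B}$. If $\varepsilon\le\kappa^{3B}$, we conclude by taking $\delta=\max(\varepsilon,e^{-K/10})$. For larger $\varepsilon$, the theorem is trivial once $C$ is large. This settles the case $p\le1/2$.

If $p>1/2$, the complement $\bar G$ has law $G(n,1-p)$, and $\Delta_G=nI-\Delta_{\bar G}$ on $\one^\perp$. On the event $\Omega_0$ for $\bar G$, this restriction is positive definite. The substitution $\lambda\mapsto n-\lambda$ changes the largest coefficient of $F$ by a factor between $n^{-C}$ and $n^C$. The result for $G$ therefore follows from the result for $\bar G$. \qed

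\section{Obstructions}\label{sec:obs}

\subsection{Too few or too many edges}

Fix $\epsilon>0$ and suppose that $d\le(1-\epsilon)\log n$. With probability tending to one, $G$ or its complement has at least two isolated vertices \cite{ER}. Then $0$ or $n$ is a multiple eigenvalue of $\Delta_G$. As observed in \cite[Section 4.1]{JM}, this prevents phase retrieval: if $\phi,\phi'$ are real orthonormal vectors in one eigenspace, the states $\phi\pm\ii\phi'$ produce the same data. The hypothesis $d\ge(\log n)^C$ is thus sharp up to the exponent.

\subsection{Too few vertices}

When the norm is unknown, one vertex $z$ is never enough for $n\ge2$. Indeed, $\phi_2(z)\phi_1$ and $\phi_1(z)\phi_2$ produce the same data at $z$. For mixed states we have the following bound.

\begin{proposition}\label{prop:lower}
Let $G$ be any graph on $n\ge2r+1$ vertices, and let $|Z|=2r-2$. There are distinct density matrices $\varrho,\varrho'$ of rank at most $r$ that have the same occupation probabilities on $Z$ at all times.
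\end{proposition}

\begin{proof}
By the van Kampen--Flores theorem \cite[Theorem 5.1.1]{Ma}, any $2r+1$ points of $\R^{2r-2}$ contain two disjoint subfamilies, of at most $r$ points each, whose convex hulls meet. Apply this to the points $(\phi_i(z)^2)_{z\in Z}$. The corresponding convex combinations of the projections $\phi_i\phi_i^T$ are distinct and stationary, and their diagonals agree on $Z$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

On almost all graphs, the free evolution does phase retrieval from the smallest possible number of vertices. Two questions remain open.

The first is the exact threshold. Our exponent $C$ is large, and we do not know whether $G(n,p)$ does phase retrieval as soon as it and its complement are connected.

The second concerns Condition (I). We have shown that, with high probability, all minors of any fixed order of $(\phi_i(z)^2)_{z,i}$ are nonzero. We do not know whether its rank is typically $n-1$, the largest possible value. Numerical evidence for the analogous statement about adjacency matrices is reported in \cite{CGGZ}. A proof would need a version of Theorem \ref{thm:generic} involving all eigenvectors at once.

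\end{document}
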